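# The Sample Complexity of Curvilinear Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvilinear Distance Metric Learning (CDML), introduced by Chen et al., compares points of $\mathbb R^d$ through arc lengths on $m$ polynomial curves of degree $c$. We determine, up to logarithmic factors, how far its generalization guarantee can be improved. Suppose that some curvilinear distance, with any number of curves and any coefficients, makes all squared distances between $K$ classes at least $1+\gamma$ times all those within classes. For $c\ge7$, $d\ge4$ and $\gamma\le1/2$, the minimax classification error from $n$ labelled points is $\widetilde\Theta(\min\{1,\Lambda/n\})$, where

$$\Lambda=cd\cdot\min\left\{K^{3/2}/\gamma,\;K/\gamma^{2}\right\}.$$

The upper bound is information-theoretic. In contrast, the Frobenius regularizer of CDML gives no worst-case gain beyond logarithms. For $N$ labelled pairs, the ramp loss, $c\ge2$ and $d\ge4$, the minimax excess risk is $\widetilde\Theta(\min\{1,\sqrt{mcd/N}\})$ on every Frobenius ball of positive radius. The same construction refutes a claim in the original generalization theorem.

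## 1 Introduction

Metric learning seeks a distance under which points of one class are close and points of different classes are far apart. CDML [1] does so by projecting the data onto learned curves, called measurer lines, and summing squared arc lengths. Its fitting theorem [1, Theorem 2] asserts that sufficiently many curves of sufficiently high degree put a gap between all intra-class and all inter-class distances. Its generalization theorem [1, Theorem 3] involves an unevaluated Rademacher complexity, multiplied by a factor $B_\lambda$ that is said to vanish under strong regularization. Neither result tells us how many examples are needed.

For linear metrics, norm-based bounds are well understood [2, 3]. For neural embeddings, Kozdoba and Mannor [4] obtained bounds independent of the number of output coordinates, assuming Lipschitz activations and bounded column norms. This is the closest earlier result, but it does not cover CDML, whose coordinates are discontinuous. Multiplicative margins were studied in contrastive learning [5, 6] for arbitrary embeddings of a finite domain, and there the sample complexity grows with the domain. For binary votes with margin $\gamma$ over a class of VC dimension $v$, the capacity is $\widetilde O(v/\gamma^2)$, which is nearly tight in general [7, 8]. These voting bounds normalize the total weight of the voters, whereas a ratio between distances imposes no such normalization.

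We show that the gap in the fitting theorem, measured as a ratio, controls generalization on its own, and we find its price. The contributions are as follows. **(I).** Measurer lines with arbitrarily small coefficients can imitate linear decision trees on data in a hyperplane. **(II).** For $c\ge7$, $d\ge4$ and $\gamma\le1/2$, the Natarajan dimension at margin $\gamma$ lies between $\Lambda/480$ and $O(\Lambda\log^2\Lambda)$, with no restriction on $m$. **(III).** In the same range, this gives the minimax classification error up to logarithms. **(IV).** For labelled pairs, the ramp loss, $c\ge2$ and $d\ge4$, we find the rate on every Frobenius ball up to a logarithm, and we show that $B_\lambda$ need not vanish.

**Notations.** We write $\mathbb N_K=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, except in Section A. A tilde also hides logarithmic factors. Logarithms are natural unless marked. Throughout, $K\ge2$, $0<\gamma\le1/2$, and $\Lambda$ is as in the abstract.

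## 2 Curvilinear Distances with a Margin

This section gives a geometric description of measurer lines with small coefficients, followed by the learning model and a learner.

### 2.1 Measurer Lines as Decision Trees

A measurer line is a curve $\theta(t)=\sum_{k=1}^c M_kt^k$ with $M_k\in\mathbb R^d$. For $\theta\neq0$, the calibration point $T_\theta(x)$ is the smallest minimizer of $\|\theta(t)-x\|$. Up to tie-breaking, it is the projection index of Hastie and Stuetzle [9]. Put

$$\ell_\theta(x)=\int_0^{T_\theta(x)}\|\theta'(t)\|\,dt,\qquad f_\theta(x)=\ell_\theta(x)\int_0^1\|\theta'(t)\|\,dt,$$

and $f_0=0$. If $\mathcal M\in\mathbb R^{m\times d\times c}$ lists the coefficients of $\theta_1,\dots,\theta_m$, the distance of [1, Eq. (8)] is

$$\mathrm{Dist}^2_{\mathcal M}(x,\hat x)=\sum_{i=1}^m\big(f_{\theta_i}(x)-f_{\theta_i}(\hat x)\big)^2.$$

**Definition 1.** A real function on a finite set $X\subset\mathbb R^d$ is a *$c$-tree* if it is computed by a binary decision tree with at most $c$ constant-valued leaves. Each internal node must test the sign of a linear form that vanishes nowhere on $X$.

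**Theorem 1.** *Let $X\subset\mathbb R^{d-1}\times\{0\}$ be finite, let $g$ be a $c$-tree on $X$, and let $\eta>0$. There are a measurer line $\theta$ of degree at most $c$, with coefficient norm at most $\eta$, and a constant $g_0$ such that $|f_\theta+g_0-g|\le\eta$ on $X$.*

### 2.2 Model Establishment

**Definition 2.** A labelled subset of $\mathbb R^d\times\mathbb N_K$ is *$\gamma$-separated* if there are $m$, $\mathcal M\in\mathbb R^{m\times d\times c}$ and $\tau>0$ such that any two of its members $(x,y)$ and $(\hat x,\hat y)$ satisfy

$$\mathrm{Dist}^2_{\mathcal M}(x,\hat x)\le\tau\ \text{ if }y=\hat y,\qquad \mathrm{Dist}^2_{\mathcal M}(x,\hat x)\ge(1+\gamma)\tau\ \text{ if }y\ne\hat y.$$

A distribution is $\gamma$-separated if it is concentrated on such a set.

As in the theory of partial concept classes [10], we count only labellings that achieve the margin.

**Definition 3.** A finite set $E\subset\mathbb R^d$ is *shattered* if there are labels $a_z<b_z$, for $z\in E$, such that every choice of $y_z\in\{a_z,b_z\}$ is $\gamma$-separated. The Natarajan dimension $\mathrm{Nat}$ [11] is the supremum of the sizes of shattered sets.

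We encode a choice by signs, with $\sigma_z=1$ if $y_z=a_z$ and $\sigma_z=-1$ otherwise. Let $E_a=\{z:a\in\{a_z,b_z\}\}$. For $z\in E_a$, let $\sigma^a_z=1$ if $y_z=a$ and $\sigma_z^a=-1$ otherwise.

### 2.3 Learning Algorithm

The learner is the classical halving rule [12], stopped at a random time. It predicts labels without producing a metric, and we make no claim about its running time.

**Algorithm 1.** *Input:* examples $(x_1,y_1),\dots,(x_n,y_n)$ and a query $x$.

1. Form the set $\mathcal Y$ of $\gamma$-separated labellings of $\{x_1,\dots,x_n,x\}$.
2. Draw $t$ uniformly from $\{0,\dots,n\}$, and keep the labellings that agree with the first $t$ examples.
3. Return their most frequent label at $x$, taking the smallest in a tie.

The events used here are projections of Borel sets, so they are universally measurable.

## 3 Theoretical Analysis

We treat fitting, generalization and regularization in turn. The proofs are in the supplementary sections.

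### 3.1 Fitting Capability

**Theorem 2.** *1). If $c\ge7$ and $d\ge4$, then $\mathrm{Nat}\ge\Lambda/480$. This is achieved with at most $K/\gamma^2$ curves and arbitrarily small $\|\mathcal M\|_{\rm F}$.*

*2). For all $c,d\ge1$, we have $\mathrm{Nat}\lesssim\Lambda\log^2\Lambda$.*

The range in part 1) includes the degree $c=10$ used in [1]. For fixed $K$, the dimension is nearly linear in $1/\gamma$. With many classes, it is nearly quadratic. The transition occurs at $\gamma=K^{-1/2}$. Below that margin, $K$ classes have about $\sqrt K$ times the capacity of $K/2$ separate two-class problems.

### 3.2 Generalization Bound

Let $\mathrm{Err}_n$ be the minimax probability of misclassifying a fresh point after $n\geq1$ independent examples. The infimum is over all learners, and the supremum is over all $\gamma$-separated distributions.

**Theorem 3.** *If $c\ge7$ and $d\ge4$, then*

$$\min\Big\{1,\frac\Lambda n\Big\}\lesssim \mathrm{Err}_n\lesssim\frac{\Lambda\log^2\Lambda\,\log(nK)}{n}.$$

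*Algorithm 1 attains the upper bound for all $c,d\ge1$.*

The lower bound applies to every learner. It therefore covers nearest-neighbour classification with a metric trained on all pairs of the sample, whatever the loss and regularizer.

### 3.3 Effect of the Regularizer

We return to the setting of [1, Theorem 3]. Here $m$ is fixed, and the sample consists of $N$ independent pairs from the unit ball, labelled $1$ (similar) or $0$ (dissimilar). We use the ramp loss

$$\mathcal L(u;1)=\min\{1,\max\{0,u-1\}\},\qquad \mathcal L(u;0)=1-\mathcal L(u;1),$$

applied to $u=\mathrm{Dist}^2_{\mathcal M}$. Let $\varepsilon$ and $\bar\varepsilon$ denote expected and empirical loss. For the ball $\|\mathcal M\|_{\rm F}\le r$, let $\mathrm{Exc}_N(r)$ be the minimax expected excess risk over the infimum of $\varepsilon$ on the ball. Let $\mathrm{Gap}_N(r)$ be the supremum over distributions of $\mathbb E\sup_{\|\mathcal M\|_{\rm F}\le r}(\varepsilon-\bar\varepsilon)$.

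The factor $B_\lambda$ of [1, Eq. (B.14)] is twice a ratio. The numerator is the expected supremum of the difference between the empirical losses on two independent samples, taken over a cube centred at $\mathcal M=0$ that shrinks as $\lambda$ grows. The denominator is the same quantity over all tensors.

**Theorem 4.** *Let $c\ge2$, $d\ge4$ and $m,N\ge1$.*

*1). For every $r\in(0,\infty]$,*

$$\min\Big\{1,\sqrt{\tfrac{mcd}N}\Big\}\lesssim\mathrm{Exc}_N(r)\le\mathrm{Gap}_N(r)\lesssim\sqrt{\tfrac{mcd\log(mcN)}{N}}.$$

*2). If $c\ge3$, there is a distribution for which $B_\lambda=2$ for every $\lambda>0$.*

Thus the assertion $B_\lambda\to0$ in [1, Theorem 3] is false in general. Its proof, at Eq. (B.15), requires continuity of the distance at $\mathcal M=0$, which fails by Theorem 1.

## 4 Conclusion

In the ranges studied, a small Frobenius norm does not reduce the worst-case capacity of CDML beyond logarithms. A multiplicative margin does, even with unlimited curves, and the resulting capacity is $cd\min\{K^{3/2}/\gamma,K/\gamma^2\}$ up to logarithms. We leave open the logarithmic gaps, the lower bound for $c<7$ or $d<4$, and the existence of an efficient learner with this rate.

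---

# Supplementary Material

## A Proof of Theorem 1 (Decision Trees)

The first lemma is a variant of the classical existence of polynomials with prescribed extrema [13].

**Lemma 1.** *Given $g_1<\dots<g_k$ with $k\ge2$, there is a polynomial $p$ of degree $k$ with simple roots $0=t_1<\dots<t_k$ such that $\int_0^{t_j}|p'|=g_j-g_1$ for all $j$.*

*Proof.* For $0=t_1\le\dots\le t_k=1$, put $p=\prod_j(t-t_j)$ and $I_j=\int_{t_j}^{t_{j+1}}|p'|$. Each $I_j$ depends continuously on the gaps $t_{i+1}-t_i$, and it vanishes exactly when the $j$-th gap does. Sending the gaps to $(I_j/\sum_iI_i)_j$ thus gives a continuous map of the simplex that takes every face into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. Choose the $I_j$ proportional to $g_{j+1}-g_j$ and rescale $p$. ∎

*Proof of Theorem 1.* For a tree with one leaf, take $\theta=0$. Otherwise, perturb the leaf values slightly and number the leaves so that $g_1<\dots<g_k$, where $k\le c$. Let $j(x)$ be the leaf reached by $x$.

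There are $w_1,\dots,w_k\in\mathbb R^{d-1}\times\{0\}$ such that $j(x)$ uniquely maximizes $\langle w_j,x\rangle$ for each $x\in X$. To see this, grow the tree one test at a time. When a leaf with vector $w$ is split by the form $\langle u,\cdot\rangle$, give its children the vectors $w\pm su$ for a sufficiently small $s>0$.

Subtract $w_1$ from all these vectors and multiply them by a small positive number. Then $w_1=0$, and $j(x)$ uniquely minimizes $\|w_j-x\|$.

Take $p$ from Lemma 1, and let $W$ be the interpolant of degree less than $k$ with $W(t_j)=w_j$. With $e_d$ the last unit vector, set

$$\vartheta_R(t)=W(t)+R\,p(t)\,e_d.$$

Then $\vartheta_R(0)=0$. The calibration point $T$ of $x\in X$ satisfies

$$\|W(T)-x\|^2+R^2p(T)^2\le\|w_{j(x)}-x\|^2.$$

As $R\to\infty$, $T$ stays bounded, and each of its limit points is a root $t_j$ with $\|w_j-x\|\le\|w_{j(x)}-x\|$. Hence $T\to t_{j(x)}$ and $\ell_{\vartheta_R}(x)/R\to g_{j(x)}-g_1$.

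Choose $\kappa>0$ with $\int_0^\kappa\|\vartheta_R'\|=1/R$, and put $\theta(t)=\vartheta_R(\kappa t)$. Then $f_\theta=\ell_{\vartheta_R}/R$. Since $\int_0^\kappa|p'|\le R^{-2}$ and $p'(0)\ne0$, we have $\kappa=O(R^{-2})$. All coefficients of $\theta$ are therefore $O(1/R)$, and a large $R$ suffices. ∎

## B Proof of Theorem 2 (Fitting Capability)

### B.1 The Lower Bound

Define the positive integers

$$K'=\lfloor K/2\rfloor,\quad h=\min\Big\{K',\Big\lfloor\frac1{4\gamma^2}\Big\rfloor\Big\},\quad q=\Big\lfloor\frac1{2\gamma\sqrt h}\Big\rfloor,\quad k=\Big\lfloor\frac{c-3}4\Big\rfloor.$$

Put $\alpha=1/(q\sqrt h)$, so that $2\gamma\le\alpha\le1/q$. Fix a simple $h$-regular bipartite graph between the labels $\{1,\dots,K'\}$ and $\{K'+1,\dots,2K'\}$.

**The points.** All points have the form $(1,\xi,0)$ with $\xi\in\mathbb R^{d-2}$, so trees may use affine tests in $\xi$.

For each edge $(a,b)$, choose a short segment of slope one inside the square $(a,a+1)\times(b,b+1)$ of the $(\xi_1,\xi_2)$-plane. Make the $\xi_1$-ranges of these segments disjoint. Mark $qk$ distinct sites on each segment, and replace each site by a tiny *cluster* of $d-1$ affinely independent points of $\mathbb R^{d-2}$. These points have candidate labels $a$ and $b$. Group the clusters of the edge into $q$ *blocks* of $k$ consecutive clusters.

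The number of points is $K'hq\,k(d-1)$. It is at least $\Lambda/480$, because

$$K'\ge\frac K3,\qquad hq\ge\frac{\sqrt h}{4\gamma},\qquad \sqrt h\ge\frac13\min\{\sqrt K,1/\gamma\},\qquad k(d-1)\ge\frac{3cd}{40}.$$

**The coordinates.** Given a labelling, let $\phi$ have the following coordinate functions:

- $\alpha\mathbf 1_{E_a}+\sigma^a\mathbf 1_B$, for each label $a$ of the graph and each of the $hq$ blocks $B\subset E_a$;
- $q^{-1/2}\sigma\mathbf 1_{B\cup B'}$, for each unordered pair of blocks of the same edge, with $B=B'$ allowed.

The second family covers pairs of points by pairs of blocks, as in factor-width decompositions [14]. The cross terms of the first family supply the extra factor $\sqrt h$ in the margin. In total there are at most $3K'hq^2\le K/\gamma^2$ coordinates.

Each coordinate is a $c$-tree. In the first family, two tests isolate the strip containing $E_a$. Then $k+1$ tests on the other planar coordinate isolate the clusters of $B$. One more test per cluster separates its two labels, by affine independence. This uses $2k+4$ leaves. In the second family, at most $2(k+1)$ tests on $\xi_1$ and $2k$ tests within clusters suffice, giving at most $4k+3$ leaves. Both counts are at most $c$.

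**The margin.** Since $hq\alpha^2=1/q$, the first-family coordinates of a label $a$ contribute

$$1/q+\alpha(\sigma_x^a+\sigma_z^a)+\sigma_x^a\sigma_z^a\,\mathbf 1[x,z\text{ share a block}]$$

to $\langle\phi_x,\phi_z\rangle$ when $x,z\in E_a$, and zero otherwise. Using $\sigma^{a_z}_z+\sigma_z^{b_z}=0$, we obtain:

| Position of $x,z$ | $\langle\phi_x,\phi_z\rangle$ |
|---|---|
| same block, including $x=z$ | $2/q+3\sigma_x\sigma_z$ |
| different blocks of one edge | $(2+\sigma_x\sigma_z)/q$ |
| different edges meeting at $a$ | $1/q+\alpha(\sigma^a_x+\sigma^a_z)$ |
| disjoint edges | $0$ |

All squared norms equal $3+2/q$. The inner product is at least $1/q+2\alpha$ for equal labels, and at most $1/q$ for different labels. So squared distances are at most $6+2/q-4\alpha$ within classes, and at least $6+2/q$ between classes.

The ratio of these bounds strictly exceeds $1+\alpha/2\ge1+\gamma$. Applying Theorem 1 to each coordinate with a sufficiently small $\eta$ proves part 1). ∎

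### B.2 Three Lemmas

Let $\mathcal F=\{\beta\ell_\theta:\beta\ge0,\ \theta\ne0\}$. This class contains every positive multiple of every $f_\theta$. Arc length is not semialgebraic in the coefficients, so we discretize it before counting sign patterns in the manner of Goldberg and Jerrum [15].

We use two standard facts [16, Chapters 5, 7 and 11].

- Consider a first-order formula over $\mathbb R$ with three quantified variables and $O(1)$ polynomials of degree $O(c)$. Three cylindrical projection steps give $(2c)^{O(1)}$ polynomials of degree $(2c)^{O(1)}$ in the free variables. The truth value is constant on each connected component of each sign condition of these polynomials.
- The sign conditions of $s$ polynomials of degree at most $\delta$ in $p$ variables have at most $(2s\delta)^{O(p)}$ connected components in total.

**Lemma 2.** *Given $J$ pairs $(x_j,\hat x_j)$ and $0<\eta\le1/2$, the class $\mathcal F$ can be divided into $(cJ/\eta)^{O(cd)}$ parts, within each of which every quantity $\min\{1,|f(x_j)-f(\hat x_j)|\}$ varies by at most $\eta$.*

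*Proof.* Let $f=\beta\ell_\theta$, and fix a pair with calibration points $T,\hat T$. Put $\psi(s)=\beta\theta(T+s(\hat T-T))$ and

$$A=|f(x)-f(\hat x)|=\int_0^1\|\psi'\|.$$

On $[0,1]$ we have $\|\psi-\psi(0)\|\le A$. Markov's inequality states that $\max|P'|\le2c^2\max|P|$ on $[0,1]$ for polynomials of degree at most $c$. Applying it twice to each projection of $\psi-\psi(0)$ gives $\|\psi''\|\le4c^4A$.

For $L=\lceil16c^4/\eta\rceil$, the sum $\sum_{l=1}^L\|\psi'(l/L)\|/L$ is therefore within $\eta A/4$ of $A$. Cap each summand at $1$ and round it down to a multiple of $L^{-2}$. The rounded summands determine $\min\{1,A\}$ to within $\eta/2$.

Over all pairs, the rounded summands are determined by the $JL^3$ statements $\|\psi'(l/L)\|^2\ge(i/L)^2$, where $1\le l\le L$ and $1\le i\le L^2$. Each is a formula in the $cd+1$ variables $(\theta,\beta)$ with prefix $\exists T\,\exists\hat T\,\forall u$. Indeed, $T=T_\theta(x)$ means that every $u$ gives either a larger distance to $x$, or an equal distance with $u\ge T$. The two facts above bound the number of truth patterns by $(cJ/\eta)^{O(cd)}$. ∎

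Write $\operatorname{osc}f=\max f-\min f$. Set $V=C_1cd\log(cn)$, where $C_1$ is a sufficiently large absolute constant.

**Lemma 3.** *Let $E\subset\mathbb R^d$ have at most $n$ points, where $n\ge2$. Let $\mathcal E$ be a quadratic form on $\mathbb R^E$ with*

$$(\operatorname{osc}f)^2/(2n^2)\le\mathcal E(f)\le2n(\operatorname{osc}f)^2.\tag{1}$$

*Let $Z(\sigma,f)$ be bilinear with values in a Euclidean space. Suppose that $\mathbb E\|Z(\sigma,f)\|^2\le\kappa\,\mathcal E(f)$ for all $f\in\mathbb R^E$, where $\sigma$ is uniform in $\{\pm1\}^E$. Then, with probability at least $0.9$,*

$$\|Z(\sigma,f)\|^2\le V\kappa\,\mathcal E(f)\quad\text{for all }f\in\mathcal F.$$

*Proof.* Both sides are quadratic in $f$ and unchanged by adding constants. We may thus normalize each nonconstant $f$ to have minimum $0$ and maximum $1$ on $E$.

Apply Lemma 2 to all pairs of $E$ with $\eta=1/(2n^2)$, and refine the parts according to the location of a minimum. This yields $(cn)^{O(cd)}$ representatives such that each normalized $f$ is within $\eta$ of some representative $\tilde f$ at every point. By (1),

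$$\mathcal E(f-\tilde f)\le 8n\eta^2\le4\mathcal E(f)/n,\qquad\text{and hence}\qquad \mathcal E(\tilde f)\le6\mathcal E(f).$$

The Hilbert-space Hoeffding inequality [17] states that $\Pr(\|\sum\sigma_zv_z\|^2>t\sum\|v_z\|^2)\le2e^{-t/2}$. Hence, with probability at least $0.9$, all representatives satisfy $\|Z(\sigma,\tilde f)\|^2\lesssim cd\log(cn)\,\kappa\,\mathcal E(\tilde f)$.

For every $\sigma$, Cauchy–Schwarz gives $\|Z(\sigma,f-\tilde f)\|^2\le n\kappa\,\mathcal E(f-\tilde f)\le4\kappa\,\mathcal E(f)$. The triangle inequality finishes the proof. ∎

Now regard each point $z$ as an edge $a_zb_z$ of a multigraph on the labels. A *bundle* is a maximal nonempty set of parallel edges. Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the space of gradients $(g_{a_z}-g_{b_z})_z$. The effective resistance of $z$ is $\Pi_{zz}$. By Kirchhoff's theorem, it equals the fraction of maximal forests that contain $z$.

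Decompositions into pieces of low resistance were studied in [18]. We need an elementary version that also keeps bundles large.

**Lemma 4.** *Consider a loopless multigraph with $K$ vertices and $n\ge2$ edges, and suppose $\rho:=8K\log n/n\le1$. It has a connected subgraph, with at least one edge, in which every edge has resistance at most $\rho$ and every bundle has at least $\nu:=n/K^2$ edges.*

*Proof.* Repeatedly delete an edge that violates either condition in the current graph. Fewer than $\binom K2\nu<n/2$ deletions come from small bundles. At most $K\le n/4$ deletions remove bridges.

The number of maximal forests starts at no more than $n^K$, never increases, and stays at least $1$. Each of the remaining deletions multiplies it by at most $1-\rho\le e^{-\rho}$. So there are at most $K\log n/\rho=n/8$ such deletions. Some edge survives, and we take its component. ∎

### B.3 The Upper Bound

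Suppose that $n\ge2$ points are shattered. It suffices to prove $n\lesssim\Lambda\log^2(cn)$, since $\Lambda\ge cdK\geq 2c$. If $V\rho>1/4$, this is immediate.

Assume therefore that $V\rho\le1/4$, and restrict to the subgraph of Lemma 4. Its edge set $E$ is still shattered. Put $n_a=|E_a|$. Testing $\Pi$ on the gradient of the indicator of $a$ gives $1/n_a\le\rho$.

**Step 1: choosing a labelling.** For $f\in\mathbb R^E$, let $\bar f_a$ be its mean on $E_a$, and let $\bar f_U$ be its mean on a bundle $U$. Define

$$\mathcal E(f)=\sum_a\sum_{z\in E_a}(f_z-\bar f_a)^2,\qquad u_z(f)=f_z-\tfrac12(\bar f_{a_z}+\bar f_{b_z}).$$

Values on adjacent edges differ by at most $\sqrt{2\mathcal E(f)}$, so connectivity gives the lower bound in (1). The upper bound is clear. Moreover, $\sum_zu_z(f)^2$ and $\sum_U\sum_{z\in U}(f_z-\bar f_U)^2$ are both at most $\mathcal E(f)$.

There is a sign vector $\sigma$ such that, for all $f\in\mathcal F$,

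$$\big\|\Pi\,(\sigma_zu_z(f))_z\big\|^2\le V\rho\,\mathcal E(f),\tag{2}$$

$$\sum_a\frac1{n_a}\Big(\sum_{z\in E_a}\sigma^a_z(f_z-\bar f_a)\Big)^2\le V\rho\,\mathcal E(f),\tag{3}$$

$$\sum_U\frac1{|U|}\Big(\sum_{z\in U}\sigma_z(f_z-\bar f_U)\Big)^2\le\frac V\nu\,\mathcal E(f),\tag{4}$$

and such that, for all $a$ and $U$,

$$\Big|\sum_{z\in E_a}\sigma_z^a\Big|\le\sqrt{Vn_a}\le\sqrt{V\rho}\;n_a,\qquad\Big|\sum_{z\in U}\sigma_z\Big|\le\sqrt{V|U|}.\tag{5}$$

Indeed, the left sides of (2)–(4) are squared norms of bilinear maps. Their expectations are at most $\rho\mathcal E(f)$, $\rho\mathcal E(f)$ and $\mathcal E(f)/\nu$, respectively. By Lemma 3, each inequality fails with probability at most $0.1$. Hoeffding's inequality and a union bound over at most $3n$ sums give the same for (5).

Fix this $\sigma$ and a distance that separates it. Put $\phi_z=\tau^{-1/2}(f_{\theta_i}(z))_{i\le m}$. Summing over coordinates shows that (2)–(4) hold for the vector-valued function $\phi$. This is where the dependence on $m$ disappears. From now on, $\mathcal E=\mathcal E(\phi)$ and $u_z=u_z(\phi)$.

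By (5), the class $C_a=\{z:y_z=a\}$ has between $n_a/4$ and $3n_a/4$ points. In particular, $E_a$ contains two different labels, so $\mathcal E>0$. Let $\mu_a$ be the mean of $\phi$ on $C_a$, and let $v_a$ be its mean squared deviation from $\mu_a$ on $C_a$. Averaging the separation inequalities gives

$$v_a\le\tfrac12,\qquad v_a+v_b+\|\mu_a-\mu_b\|^2\ge1\quad(a\ne b).\tag{6}$$

Set $\omega_a=\mu_a-\bar\phi_a$, $\delta_z=\mu_{a_z}-\mu_{b_z}$ and $Q=\sum_z\|\delta_z\|^2$. Since $\sum_{z\in E_a}\sigma_z^a(\phi_z-\bar\phi_a)=2|C_a|\omega_a$, inequality (3) yields

$$\sum_an_a\|\omega_a\|^2\le4V\rho\,\mathcal E.\tag{7}$$

For an edge $z=ab$ we have $\delta_z=\omega_a-\omega_b+(\bar\phi_a-\phi_z)+(\phi_z-\bar\phi_b)$. Therefore

$$Q\le4(4V\rho+1)\mathcal E\le8\mathcal E.\tag{8}$$

**Step 2: the margin pushes the class means apart.** The mean squared distance from $\phi_z$ to class $a$ is $H_a(z)=\|\phi_z-\mu_a\|^2+v_a$. It is at most $1$ if $y_z=a$, and at least $1+\gamma$ otherwise. Hence

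$$S:=\sum_z\sigma_z\big(H_{b_z}(z)-H_{a_z}(z)\big)\ge\frac\gamma3\sum_z\big(H_{a_z}(z)+H_{b_z}(z)\big)\ge\frac\gamma3\,\mathcal E.$$

The last step holds because $\bar\phi_a$ minimizes the sum of squared distances on $E_a$. Expanding the squares, and using $\sum_a\sum_{z\in E_a}\sigma_z^a=0$, we get

$$S=2\sum_z\sigma_z\langle\delta_z,u_z\rangle-\sum_z\sigma_z\langle\delta_z,\omega_{a_z}+\omega_{b_z}\rangle+\sum_a\big(\tfrac12-v_a\big)\sum_{z\in E_a}\sigma_z^a.$$

Each coordinate of $\delta$ is a gradient, so (2) bounds the first term by $2\sqrt{V\rho Q\mathcal E}$. By (7), the second term is at most $\sqrt{8V\rho Q\mathcal E}$. By (5), (6) and (8), the third term is at most

$$\sqrt{V\rho}\sum_z(1-v_{a_z}-v_{b_z})\le\sqrt{V\rho}\;Q\le\sqrt{8V\rho Q\mathcal E}.$$

Thus $S\le8\sqrt{V\rho Q\mathcal E}$, and

$$\gamma^2\le576\,V\rho\,Q/\mathcal E.\tag{9}$$

**Step 3: large bundles hold the class means together.** We claim that

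$$Q\le120\,(V/\nu)\,\mathcal E.\tag{10}$$

For $\nu<4V$ this follows from (8), so assume $\nu\ge4V$. A bundle $U$ joining $a$ and $b$ splits into $U_a=U\cap C_a$ and $U_b=U\cap C_b$. By (5), each part has at least $|U|/4$ points.

Let $\mu_{a,U}$ and $v_{a,U}$ be the mean and the mean squared deviation of $\phi$ on $U_a$. Put $g_U=\|\mu_{a,U}-\mu_{b,U}\|^2$ and $G=\sum_U|U|g_U$. We have

$$\Big\|\sum_{z\in U}\sigma_z(\phi_z-\bar\phi_U)\Big\|=\frac{2|U_a||U_b|}{|U|}\sqrt{g_U}\ge\frac38|U|\sqrt{g_U}.$$

So (4) gives $G\le8(V/\nu)\mathcal E$.

As in (6), the numbers $\frac12-v_{a,U}$ and $\frac12-v_{b,U}$ are nonnegative, and their sum is at most $g_U$. For each label $a$, decomposing the variance over the bundles at $a$ gives

$$\sum_{U\text{ at }a}|U_a|\big(v_{a,U}+\|\mu_{a,U}-\mu_a\|^2\big)=|C_a|v_a\le\tfrac12\sum_{U\text{ at }a}|U_a|.$$

Summing over $a$, we obtain

$$\sum_a\sum_{U\text{ at }a}|U_a|\,\|\mu_{a,U}-\mu_a\|^2\le\sum_a\sum_{U\text{ at }a}|U_a|\big(\tfrac12-v_{a,U}\big)\le G.$$

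Finally, $\|\mu_a-\mu_b\|^2\le3(g_U+\|\mu_{a,U}-\mu_a\|^2+\|\mu_{b,U}-\mu_b\|^2)$. Multiply by $|U|$, use $|U|\le4|U_a|$ and $|U|\le4|U_b|$, and sum over bundles. This gives $Q\le3(G+4G)=15G$, which proves (10).

**Step 4: conclusion.** Combining (8), (9) and (10),

$$\gamma^2\lesssim\frac{VK\log n}{n}\,\min\Big\{1,\frac{VK^2}n\Big\}.$$

Hence both $n\lesssim VK\log n/\gamma^2$ and $n\lesssim VK^{3/2}\sqrt{\log n}/\gamma$ hold. So $n\lesssim\Lambda\log^2(cn)$, which proves part 2). ∎

## C Proof of Theorem 3 (Generalization Bound)

**Lower bound.** Section B.1 shatters $v\ge\max\{3,\Lambda/480\}$ points. Give mass $1/(2n)$ to each of $s=\min\{v-1,n\}$ of them, and give the remaining mass to another. Choose $\sigma$ uniformly. Every resulting distribution is $\gamma$-separated.

Each of the $s$ points is absent from the sample with probability at least $1/2$. In that case, any learner mislabels it with probability at least $1/2$ over $\sigma$. Thus $\mathrm{Err}_n\ge s/(8n)$.

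**Upper bound.** Natarajan's lemma [11] states that a family of $K$-valued labellings of at most $n+1$ points, with Natarajan dimension at most $D$, has at most $((n+1)K^2)^D$ members. It applies to $\mathcal Y$ with $D=\mathrm{Nat}$.

Draw $n+1$ independent examples and reveal their labels in order. Predict each label by plurality among the members of $\mathcal Y$ that are consistent so far. The true labelling always survives, and every mistake removes at least half of the survivors. So there are at most $\log_2|\mathcal Y|$ mistakes.

The set $\mathcal Y$ does not depend on the order of the points. By exchangeability, the error probability of Algorithm 1 given $t$ equals the probability of a mistake at step $t+1$. Averaging over $t$ bounds the error by $\mathrm{Nat}\cdot\log_2((n+1)K^2)/(n+1)$. Theorem 2 completes the proof. ∎

## D Proof of Theorem 4 (Effect of the Regularizer)

**Lemma 5.** *For $c\ge2$ and $d\ge4$, the unit ball contains $v=m(c-1)(d-3)\ge mcd/8$ pairs with the following property. For every subset of these pairs and every $r>0$, some tensor of norm at most $r$ has $\mathrm{Dist}^2_{\mathcal M}>2$ on the subset and $\mathrm{Dist}^2_{\mathcal M}<1$ on the other pairs.*

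*Proof.* For $1\le j\le m(c-1)$, let cluster $j$ consist of the points $(1,j,j^2,e,0)$, where $e$ is zero or a standard basis vector of $\mathbb R^{d-4}$. Pair each point with $(1,0,\dots,0)$.

An affine function $A(e)$ can take any prescribed values $\pm1/2$ at these vectors $e$. For fixed $i$, the expression $A(e)-(j-i)^2$ is a linear form in the point. It is positive on a prescribed subset of cluster $i$ and negative on all other points.

Assign $c-1$ clusters to each curve. The function that equals $2$ when one of their tests is positive, and $0$ otherwise, is a $c$-tree. Scale the points into the unit ball, which preserves all signs, and apply Theorem 1. ∎

**Lower bound in part 1).** Draw a pair uniformly from Lemma 5. Give pair $j$ a Bernoulli$(\frac12+\sigma_j\zeta)$ label, where $\zeta=\frac18\min\{1,\sqrt{v/N}\}$. The ramp loss is the error probability of a randomized prediction, and by Lemma 5 every ball contains a Bayes-optimal tensor.

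Flipping one $\sigma_j$ changes the law of the sample by Kullback–Leibler divergence at most $16\zeta^2N/v\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over $\sigma$, any learner therefore departs from the Bayes label of each pair with probability at least $1/4$. Each departure costs $2\zeta$, so $\mathrm{Exc}_N(r)\ge\zeta/2$.

**Upper bounds in part 1).** Approximate empirical risk minimization gives $\mathrm{Exc}_N(r)\le\mathrm{Gap}_N(r)$.

The loss is a $1$-Lipschitz function of $\sum_i\min\{2,|f_{\theta_i}(x)-f_{\theta_i}(\hat x)|\}^2$. Apply Lemma 2 to each $f_{\theta_i}/2$ with $\eta=1/(2mN)$. The loss vectors on the sample then have a sup-norm $4/N$-net $\mathcal N\subset[0,1]^N$ with $\log|\mathcal N|\lesssim mcd\log(mcN)$. Symmetrization and the finite-class Rademacher bound give

$$\mathrm{Gap}_N(r)\le8/N+2\sqrt{2\log|\mathcal N|/N}.$$

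**Part 2).** Here $v\ge2$. Take the uniform distribution on the pairs of Lemma 5, all labelled dissimilar. Every tensor has a loss vector in $[0,1]^v$, and every neighbourhood of $0$ realizes all of $\{0,1\}^v$.

Both suprema in the definition of $B_\lambda$ therefore equal the total variation distance between the two empirical distributions. This distance has positive expectation, so $B_\lambda=2$. ∎

## References

[1] S. Chen, L. Luo, J. Yang, C. Gong, J. Li, H. Huang. Curvilinear distance metric learning. *NeurIPS*, 2019.

[2] Q. Cao, Z.-C. Guo, Y. Ying. Generalization bounds for metric and similarity learning. arXiv:1207.5437.

[3] N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729.

[4] M. Kozdoba, S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802.

[5] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. arXiv:2312.00379.

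[6] D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834.

[7] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

[8] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *TheoretiCS*, 2023.

[9] T. Hastie, W. Stuetzle. Principal curves. *JASA*, 1989.

[10] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[11] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[13] C. Davis. Extrema of a polynomial. *American Mathematical Monthly*, 1957.

[14] N. Johnston, S. Moein, S. Plosker. The factor width rank of a matrix. arXiv:2405.11556.

[15] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

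[16] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[18] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. *ITCS*, 2018.
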